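# MINIMAX COVARIANCE FUNCTION ESTIMATION UNDER ARBITRARY SAMPLING DESIGNS, UP TO A LOGARITHMIC FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimal rates for estimating a covariance function are known mainly for two designs, a shared grid and independent sampling times. We determine the minimax risk, up to a logarithmic factor, when the designs of the subjects are independent draws from an arbitrary known distribution. The curves are centered, are independent of the design and have a bounded fourth moment in any given Hilbert norm. The errors are Gaussian with known variance. The risk is governed by covering radii of sets of covariance functions that the data can barely distinguish, so Fano's inequality is nearly sharp for every such design. The upper bound is an existence result. With boundedly many visits per subject, the design matters only through the distribution of pairs of visits.

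We evaluate the risk for Sobolev sample paths in three settings. Adding one random visit to a shared grid squares the discretization error. Repulsion between visits produces two new phase transitions. Finally, at a fixed noise level, the six-dimensional covariance of a random volume can be estimated from one projection per volume at the same rate as the three-dimensional mean, provided the viewing density is bounded above and below. Removing an arbitrarily small cap of viewing directions leaves the rate for the mean unchanged but makes the rate for the covariance logarithmic.

**Keywords and phrases:** Covariance function, Fano's inequality, functional data, metric entropy, minimax rate, phase transition, sampling design, tomography.

## 1. Introduction

A covariance function describes pairs of locations, and it can be learned only from measurements made on the same subject. How those measurements are arranged therefore matters much more for the covariance than for the mean. Let $X$ be a centered random function on a domain $\mathcal T$, with covariance $C(s,t)=\mathbb E[X(s)X(t)]$. In the standard model one observes

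$$Y_{ij}=X_i(T_{ij})+\sigma\varepsilon_{ij},\qquad j=1,\dots,m,\quad i=1,\dots,n. \tag{1.1}$$

Cai et al. [2026] studied (1.1) for sample paths in the Sobolev space $\mathcal W_2^\alpha[0,1]$. We quote all rates for the $L_2$ norm, not its square. When all subjects share a grid, they obtained the minimax rate $m^{-\alpha}+n^{-1/2}$. When all sampling times are independent, they obtained $(nm)^{-\alpha/(2\alpha+1)}+n^{-1/2}$ up to a logarithm. These are the rates for the mean [Cai and Yuan, 2011], so the second argument of $C$ costs almost nothing. In a Fourier model, Chang and Hu [2026] removed the logarithm for bounded $m$ and for $m\gtrsim\log n$. Berger and Holzmann [2024], Gupta and Sriperumbudur [2026] and Yan and Yao [2026] treated other smoothness classes, again under one of these two designs.

Many studies follow neither design. Scheduled visits are mixed with unscheduled ones, and two visits seldom fall close together. The measurements may also be indirect. In cryo-electron microscopy each random volume is seen through a single noisy projection. Katsevich et al. [2015] and Andén and Singer [2018] developed covariance estimators for that problem, and Yun et al. [2025] proved upper bounds in a tomographic random field model. We know of no minimax rate for it. The general question is how the best attainable accuracy depends on the design.

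We answer this question up to a logarithmic factor. The subjects' designs are drawn independently from any known distribution, the errors are Gaussian with known variance, and the norm of $X$ in a given Hilbert space has a bounded fourth moment. Consider the laws of $X$ whose data distributions lie within Kullback–Leibler divergence $k$ of a reference distribution. Let $\rho(k)$ be the radius needed to cover their covariance functions by $e^{4k}$ balls, for the worst reference law. We prove that the minimax risk $R_n$ satisfies

$$\tfrac14\max_{0\le j\le J}\rho(2^j)\ \le\ R_n\ \lesssim\ \Big\{\sum_{j=0}^J\rho(2^j)^{2/3}\Big\}^{3/2} \tag{1.2}$$

whenever $n\ge2J+2$. In model (1.1) with fixed $\sigma$, the number $J$ is of order $\log(nm)$. The two sides differ by at most a factor of order $J^{3/2}$. They have the same order whenever $\rho(2^j)$ decays geometrically on both sides of its peak.

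The lower bound in (1.2) is Fano's inequality. The upper bound is the main result, and it connects two classical theories. Metric entropy determines the minimax risk when the loss is comparable to the statistical distance between distributions [Le Cam, 1973, Birgé, 1983, Yang and Barron, 1999, Neykov, 2023]. Here the two are not comparable, because the design can hide large changes in $C$ and the rest of the law of $X$ is a nuisance parameter. Two-point bounds handle both difficulties when the target is a single linear functional over a convex class [Donoho and Liu, 1991, Juditsky and Nemirovski, 2009, Polyanskiy and Wu, 2019]. They correspond to the term $j=0$ in (1.2). Our result covers targets with values in a Hilbert space.

Section 2 sets up the problem and Section 3 states the general results. Section 4 derives explicit rates for three families of designs, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows Section 5.

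## 2. Methodology

### 2.1 Designs as Random Operators

Let $\mathcal H$ be a separable Hilbert space of functions, continuously embedded in $L_2(\mathcal T)$. A design is a random variable $T$ together with a measurable family of bounded linear operators $A_T$ from $\mathcal H$ into a separable Hilbert space. We observe

$$O_i=(T_i,Y_i),\qquad Y_i=A_{T_i}X_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{2.3}$$

where $\varepsilon_i$ has independent standard normal coordinates.

**Assumption 1 (Design).** The triples $(T_i,X_i,\varepsilon_i)$ are independent and identically distributed, and their three components are independent. The law of $T$ and the operators $A_T$ are known, and $\mathbb E\|A_T\|^2\le\kappa$ for some $\kappa\ge1$.

Model (1.1) corresponds to $A_Tf=\sigma^{-1}(f(T_1),\dots,f(T_m))$. The visit times of a subject may have any joint distribution, and their number may be random. If $\mathcal H$ has a reproducing kernel bounded by one, we can take $\kappa=1+\mathbb Em/\sigma^2$.

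Let $\mathcal P$ be the set of laws $\nu$ on $\mathcal H$ with $\mathbb E_\nu\|X\|_{\mathcal H}^4\le1$, and let $\mathcal P_0$ consist of its centered members. After rescaling, $\mathcal P_0$ contains the centered laws of the class in Cai et al. [2026]. Indeed, their kurtosis condition and Minkowski's inequality, applied in the singular basis of the embedding, give $\mathbb E\|X\|_{\mathcal H}^4\le c_0(\mathbb E\|X\|_{\mathcal H}^2)^2$.

Write $P_\nu$ for the law of $O_1$ and $\delta_0$ for the point mass at the zero function. The map $\nu\mapsto P_\nu$ is affine, and so is the covariance function on $\mathcal P_0$. It is convenient to allow other affine targets as well.

**Assumption 2 (Target).** The set $\Theta\subset\mathcal P$ is convex and contains $\delta_0$. The map $z$ from $\Theta$ into a separable Hilbert space is bounded and affine.

The minimax risk is

$$R_n=\inf_{\hat z}\sup_{\nu\in\Theta}\mathbb E_\nu\|\hat z-z(\nu)\|.$$

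Unless stated otherwise, $\Theta=\mathcal P_0$ and $z(\nu)$ is the covariance function, viewed in $L_2(\mathcal T^2)$.

### 2.2 The Entropy Profile of a Design

For $k\ge1$ and $\nu_0\in\Theta$, define the convex set

$$L_k(\nu_0)=\{z(\nu):\ \nu\in\Theta,\ n\,\mathrm{KL}(P_\nu\|P_{\nu_0})\le k\}.$$

For a set $L$, let $e_k(L)$ be the infimum of the radii $r$ such that at most $e^{4k}$ closed balls of radius $r$ cover $L$. The *entropy profile* of the design is

$$\rho(k)=\sup_{\nu_0\in\Theta}e_k\big(L_k(\nu_0)\big). \tag{2.4}$$

Put $J=\lceil\log_2(n\kappa)\rceil$. Convexity of the divergence gives $\mathrm{KL}(P_\nu\|P_{\delta_0})\le\frac12\mathbb E\|A_TX\|^2\le\kappa/2$. Therefore

$$L_{2^J}(\delta_0)=z(\Theta). \tag{2.5}$$

### 2.3 The Estimator

We use the estimator that minimizes the worst-case risk. This is a convex problem, and the next lemma lets us study it through its dual.

**Lemma 1.** *Under Assumptions 1 and 2, some estimator $\hat z$ attains $R_n$. Moreover, $R_n$ is the supremum of the Bayes risks over finitely supported priors on $\Theta$.*

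## 3. Rates of Convergence

### 3.1 Upper Bound

**Theorem 1 (Upper Bound under an Arbitrary Design).** *Suppose that Assumptions 1 and 2 hold and that $n\ge2J+2$. Then, for a universal constant $c_1$,*

$$R_n\le c_1\Big\{\sum_{j=0}^J\rho(2^j)^{2/3}\Big\}^{3/2}\le c_1(J+1)^{3/2}\max_{0\le j\le J}\rho(2^j). \tag{3.6}$$

The proof first gives a Bayesian statistician a hint, namely a label that locates $z(\nu)$ approximately. A label with entropy $k$ has little effect on the prediction of a typical future subject. The posterior means of $\nu$ with and without the label are therefore close in divergence, and both lie in $\Theta$ by convexity. Covering the corresponding neighborhood produces a new label with half the entropy, at a cost measured by $\rho$. After $J+1$ rounds no label remains.

The choice of a typical future subject by the chain rule is familiar from Yang and Barron [1999] and Montanari [2008]. To our knowledge, its repeated use to compress a label is new.

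### 3.2 Minimax Lower Bound

**Theorem 2 (Lower Bound under an Arbitrary Design).** *Under Assumptions 1 and 2, $R_n\ge\frac14\sup_{k\ge1}\rho(k)$.*

### 3.3 Sparse Designs

When each subject carries a bounded amount of information, a quadratic form can replace the divergence. Let $\Sigma_\nu=\mathbb E_\nu[X\otimes X]$, viewed as an operator on $\mathcal H$. It belongs to the set $\mathcal S$ of positive semidefinite operators with trace at most one. We identify $f\otimes g$ with the kernel $f(s)g(t)$. Define the *pair information*

$$\mathcal I(\Delta)=\mathbb E\|A_T\Delta A_T^*\|_{\mathrm{HS}}^2 .$$

In model (1.1) it equals $\sigma^{-4}\,\mathbb E\sum_{j,l}\Delta(T_j,T_l)^2$. For a target $z(\nu)=\Phi\Sigma_\nu$, with $\Phi$ linear and bounded on $\mathcal S$, put

$$\rho^\circ(k)=\sup_{\Sigma_0\in\mathcal S}e_k\big(\{\Phi\Sigma:\ \Sigma\in\mathcal S,\ n\,\mathcal I(\Sigma-\Sigma_0)\le k\}\big). \tag{3.7}$$

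**Theorem 3 (Reduction to Pairs).** *Suppose that Assumption 1 holds with $\|A_T\|^2\le\kappa$ almost surely. Let $z(\nu)=\Phi\Sigma_\nu$, and let $\Theta$ be $\mathcal P_0$ or $\mathcal P$. Then*

$$\tfrac12\rho^\circ(k)\le\rho(k)\le6\kappa\rho^\circ(k),\qquad k\ge1.$$

*The minimax risk over the centered Gaussian laws in $\Theta$ is at least $\frac18\sup_{k\ge1}\rho^\circ(k)$.*

### 3.4 Discussion

**Scope.** Theorems 1 and 2 need no design density, no regularity of a grid and no spectral condition on $\mathcal H$. In particular they apply to a shared grid with a general kernel, a case that Cai et al. [2026] left open for their spline estimator. They describe the minimax risk in that case, not the risk of the spline.

**Sparse sampling.** For bounded $\kappa$, Theorem 3 has two consequences, each valid up to a factor $(\log n)^{3/2}$. Designs with comparable pair information have the same risk, whatever the joint distribution of three or more visits. Gaussian curves are least favorable under every such design.

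## 4. Three Families of Designs

### 4.1 Scheduled and Unscheduled Visits

Let $\mathcal H=\mathcal W_2^\alpha[0,1]$ with $\alpha>1/2$, and fix $\sigma>0$. Each subject is measured at the $m$ grid points $j/m$ and at $q$ further independent uniform times.

**Theorem 4.** *In this setting, uniformly over $n\ge1$ and $m,q\ge0$,*

$$R_n\asymp n^{-1/2}+\big\{1+m+(nq)^{1/(2\alpha+1)}\big\}^{-\alpha}+\mathbf 1\{q\le1\}\,(1+m)^{-2\alpha}. \tag{4.8}$$

The cases $q=0$ and $m=0$, $q\ge2$ give the two rates of Cai et al. [2026], the latter without a logarithm, in agreement with Chang and Hu [2026]. The case $q=1$ behaves differently. One unscheduled visit lowers the error that persists as $n\to\infty$ from $m^{-\alpha}$ to $m^{-2\alpha}$, and a second one removes it.

### 4.2 Repulsive Visits

Keep the same $\mathcal H$ and $\sigma$, and fix the number $m\ge2$ of visits. Suppose that the sum over $j\ne l$ of the laws of $(T_j,T_l)$ has a density between two positive multiples of $|s-t|^\gamma$, where $\gamma\ge0$.

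**Theorem 5.** *In this setting, $n^{-\beta}\lesssim R_n\lesssim n^{-\beta}(\log n)^2$ for $n\ge2$, where*

$$\beta=\min\Big\{\frac{\alpha}{2\alpha+1},\ \frac{2\alpha+1/2}{4\alpha+2+\gamma},\ \frac{2\alpha}{4\alpha+\gamma}\Big\}. \tag{4.9}$$

The pooled visit times have a density bounded above and below for every $\gamma$. Nevertheless, the univariate exponent holds exactly when $\gamma\le1+1/(2\alpha)$. Beyond that point the difficulty is spread along the diagonal. Beyond $\gamma=4\alpha$ it is concentrated near a single point of the diagonal.

### 4.3 One Projection per Subject

Let $\alpha>0$. Let $\mathcal H$ consist of the functions on $\mathbb R^3$ that are supported in the closed unit ball and satisfy

$$\|f\|_{\mathcal H}^2=\int\langle\xi\rangle^{2\alpha}|\hat f(\xi)|^2d\xi<\infty,\qquad \langle\xi\rangle=(1+|\xi|^2)^{1/2},$$

where $\hat f$ is the unitary Fourier transform. For a unit vector $\theta$, the projection of $f$ is

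$$\mathcal R_\theta f(x)=\int f(x+t\theta)\,dt,\qquad x\in\theta^\perp .$$

Take $T=\theta$ and $A_\theta=\sigma^{-1}\mathcal R_\theta$, identifying $\theta^\perp$ with $\mathbb R^2$. This is an idealized model of cryo-electron microscopy with known orientations. Fix $0\le a<\pi/2$. Assume that $\theta$ has an even density $p$ that is bounded above and away from zero on $\Omega_a=\{\theta:|\theta_3|\le\cos a\}$ and vanishes elsewhere.

**Theorem 6.** *In this setting, let $\sigma\ge1$ and $N=n/\sigma^4\ge2$. The following hold with constants that do not depend on $n$ or $\sigma$.*

*(a) For every $a$, the minimax risk for the mean over $\mathcal P$ has order $(n/\sigma^2)^{-\alpha/(2\alpha+4)}$.*

*(b) If $a=0$, the minimax risk for the covariance has order $N^{-\alpha/(2\alpha+4)}$.*

*(c) If $a>0$, the minimax risk for the covariance has order $(\log N)^{-2\alpha}$.*

*Parts (b) and (c) hold over $\mathcal P_0$, and also over $\mathcal P$, where the mean is unknown.*

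Andén and Singer [2018] observed that the covariance needs a much richer set of views than the mean. Part (c) quantifies this. The covariance can still be estimated consistently, but an error $\epsilon$ requires $N$ to be exponential in $\epsilon^{-1/(2\alpha)}$.

## 5. Conclusion and Discussion

Under Assumption 1, the entropy profile determines the minimax risk up to a logarithmic factor. The examples show that the agreement between the rates for the mean and the covariance depends on how the design samples pairs. It survives mild repulsion and even tomographic projection. It fails under strong repulsion or a small gap in the viewing directions.

The results have limitations. The estimator comes from a minimax theorem, and we give no efficient algorithm for it. It uses the design distribution, the noise level and the space $\mathcal H$, so it is not adaptive. When $\kappa$ grows, the profile involves divergences between mixtures and has to be evaluated case by case, as in Theorem 4. Designs that depend on the curves are excluded. We also do not know whether the power $3/2$ in (3.6) is the best possible.

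## Supplementary Material

### S1. Proof of Lemma 1

Let $M=\sup_\Theta\|z\|$. Projecting an estimator onto the ball of radius $M$ does not increase its loss, so we restrict attention to estimators with values in that ball. Every $P_\nu^n$ is absolutely continuous with respect to $P_{\delta_0}^n$. These estimators form a closed, bounded, convex subset of the Hilbert space of vector-valued functions that are square integrable under $P_{\delta_0}^n$. This subset is weakly compact.

For a finitely supported prior, the average risk is convex in the estimator. It is norm continuous on the subset by bounded convergence, and hence weakly lower semicontinuous. It is affine in the prior. Theorem 2 of Fan [1953] allows the minimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set in one argument and concave in the other. The minimum is attained by compactness. ∎

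### S2. Proof of Theorem 1

Write $\rho_j=\rho(2^j)$, and put

$$b_j^2=\sum_{i=j}^J2^{j-i}\rho_i^2,\qquad S=\sum_{j=0}^Jb_j^{2/3}.$$

Subadditivity of the cube root gives $S\le(1-2^{-1/3})^{-1}\sum_j\rho_j^{2/3}$. If $S=0$, then (2.5) shows that the convex set $z(\Theta)$ is a single point, and there is nothing to prove. Otherwise set

$$n_j=\lfloor nb_j^{2/3}/(2S)\rfloor+1,\qquad s_j=28n/n_j .$$

Then $\sum_jn_j\le n/2+J+1\le n$ and $s_j\ge1$. Since $s_jb_j\le56Sb_j^{1/3}$,

$$\sum_{j=0}^Js_j^2b_j^2\le56^2S^3. \tag{S.1}$$

Draw $\nu$ from a finitely supported prior, and let $Z=z(\nu)$. By Lemma 1 it suffices to find an estimator whose Bayes risk is at most a universal multiple of $S^{3/2}$. Let $\mathcal F_t$ be generated by $O_1,\dots,O_t$, and write $\mathrm{Ent}$ for Shannon entropy in nats.

For $j=J,\dots,0$ we construct a deterministic time $t_j\le\sum_{i>j}n_i$ and a label $U_j$. The label takes finitely many values, is a function of $(\nu,O_1,\dots,O_{t_j})$, and satisfies

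$$\mathrm{Ent}(U_j\mid\mathcal F_{t_j})\le28\cdot2^j. \tag{S.2}$$

We keep track of the error $r_j^2=\mathbb E\|Z-\mathbb E[Z\mid\mathcal F_{t_j},U_j]\|^2$.

We use the following observation repeatedly. A finite family of points in $L_{2^i}(\nu_0)$ can be partitioned into at most $\exp(4\cdot2^i)$ classes of diameter at most $2\rho_i$. This is clear with any larger diameter, and there are only finitely many partitions. Taking the first admissible partition in a fixed order makes the choice measurable.

*Step 1: the first label.* Let $t_J=0$. By (2.5), the observation applies with $i=J$ to the possible values of $Z$. Let $U_J$ be the class of $Z$. Then (S.2) holds and $r_J\le2\rho_J$.

*Step 2: a time at which the label matters little.* Suppose that $t_j$ and $U_j$ have been constructed. For $t\ge t_j$, put

$$\nu'_t=\mathbb E[\nu\mid\mathcal F_t,U_j],\qquad \nu''_t=\mathbb E[\nu\mid\mathcal F_t].$$

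Both are finite mixtures of members of $\Theta$, so they belong to $\Theta$. Given $\nu$, the observation $O_{t+1}$ is independent of $(\mathcal F_t,U_j)$. Since $P_\nu$ is affine in $\nu$, the law of $O_{t+1}$ is $P_{\nu'_t}$ given $(\mathcal F_t,U_j)$, and $P_{\nu''_t}$ given $\mathcal F_t$. Writing the conditional mutual information of $U_j$ and $O_{t+1}$ in two ways gives

$$\mathbb E\,\mathrm{KL}(P_{\nu'_t}\|P_{\nu''_t})=\mathrm{Ent}(U_j\mid\mathcal F_t)-\mathrm{Ent}(U_j\mid\mathcal F_{t+1}).$$

Sum over $t_j\le t<t_j+n_j$ and use (S.2). For some deterministic $t$ in this range, the variable $K=n\,\mathrm{KL}(P_{\nu'_t}\|P_{\nu''_t})$ satisfies

$$\mathbb EK\le2^js_j. \tag{S.3}$$

Fix this $t$, and write $\nu'=\nu'_t$ and $\nu''=\nu''_t$. Since $z$ is affine, $z(\nu')=\mathbb E[Z\mid\mathcal F_t,U_j]$. As $t\ge t_j$, we have $\mathbb E\|Z-z(\nu')\|^2\le r_j^2$.

*Step 3: halving the label.* Let $j\ge1$. Define

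$$\tilde\nu=(1-s_j^{-1})\nu''+s_j^{-1}\nu'\in\Theta.$$

Convexity gives $n\,\mathrm{KL}(P_{\tilde\nu}\|P_{\nu''})\le K/s_j$. Let $\iota$ be the smallest $i\in\{j,\dots,J-1\}$ with $2^i\ge K/s_j$, and let $\iota=J$ if there is none. By (S.3) and Markov's inequality,

$$\mathbb E2^\iota\le2^j+2\,\mathbb EK/s_j\le3\cdot2^j,\qquad \mathbb P(\iota=i)\le2^{1+j-i}. \tag{S.4}$$

Condition on $\mathcal F_t$. Then $\nu''$ is fixed, and $\tilde\nu$ and $\iota$ are functions of $U_j$. The points $z(\tilde\nu)$ with $\iota=i$ lie in $L_{2^i}(\nu'')$ when $i<J$, and in $L_{2^J}(\delta_0)$ when $i=J$. For each $i$, partition these points as in the observation. Let $U_{j-1}$ consist of $\iota$ and the class of $z(\tilde\nu)$, and set $t_{j-1}=t$.

Comparing the law of $\iota-j$ with the geometric weights $2^{-l-1}$, $l\ge0$, gives

$$\mathrm{Ent}(\iota)\le\mathbb E(\iota-j+1)\log2\le\mathbb E2^{\iota-j}\log2\le3\log2 .$$

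Hence

$$\mathrm{Ent}(U_{j-1}\mid\mathcal F_t)\le3\log2+4\,\mathbb E2^\iota\le14\cdot2^j,$$

which is (S.2) for $j-1$.

Next, $z(\nu')=z(\nu'')+s_j\{z(\tilde\nu)-z(\nu'')\}$. Given $(\mathcal F_t,U_{j-1})$, this point therefore ranges over a set of diameter at most $2s_j\rho_\iota$. The label $U_{j-1}$ is a function of $(\mathcal F_t,U_j)$, so Pythagoras' theorem and (S.4) give

$$\begin{aligned}
r_{j-1}^2&=\mathbb E\|Z-z(\nu')\|^2+\mathbb E\big\|z(\nu')-\mathbb E[z(\nu')\mid\mathcal F_t,U_{j-1}]\big\|^2\\
&\le r_j^2+4s_j^2\,\mathbb E\rho_\iota^2\ \le\ r_j^2+8s_j^2b_j^2 .
\end{aligned}$$

Iterating and using (S.1), we obtain $r_0\lesssim S^{3/2}$.

*Step 4: removing the last label.* Apply Step 2 with $j=0$. By convexity, the point

$$z(\nu'')+\{z(\nu')-z(\nu'')\}/\max(1,K)$$

lies in $L_1(\nu'')$, and so does $z(\nu'')$. A segment covered by $e^4$ balls of radius $r$ has length at most $2e^4r$. The convex set $L_1(\nu'')$ therefore has diameter at most $2e^4\rho_0$. By (S.3) and (S.1),

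$$\mathbb E\|Z-z(\nu'')\|\le r_0+2e^4(1+s_0)\rho_0\lesssim S^{3/2}.$$

The point $z(\nu'')$ depends only on the prior and the first $t\le n$ observations, so it is the required estimator. ∎

### S3. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $r<\rho(k)$. Some $L_k(\nu_0)$ cannot be covered by $e^{4k}$ balls of radius $r$. It therefore contains more than $e^{4k}$ points at mutual distances greater than $r$. Under the uniform prior on the corresponding laws, the mutual information between the law and the data is at most $k$. By Fano's inequality, every decoder errs with probability at least $1-(k+\log2)/(4k)\ge1/2$. An error of the nearest-point decoder implies a loss of at least $r/2$. Hence $R_n\ge r/4$. ∎

For distributions $P,Q$ and a statistic $W$, the Cauchy–Schwarz inequality and the bound $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$ give

$$|\mathbb E_PW-\mathbb E_QW|^2\le2(\mathbb E_PW^2+\mathbb E_QW^2)\,\mathrm{KL}(P\|Q). \tag{S.5}$$

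*Proof of Theorem 3.* Let $\Delta=\Sigma_\nu-\Sigma_{\nu_0}$, $G=A_T\Delta A_T^*$ and $W=\langle Y,GY\rangle-\operatorname{tr}G$. The statistic $W$ is well defined because $G$ has finite trace norm. Given $(T,X)$, it has mean $\langle A_TX,GA_TX\rangle$ and variance $4\|GA_TX\|^2+2\|G\|_{\mathrm{HS}}^2$. Hence

$$\mathbb E_\nu W-\mathbb E_{\nu_0}W=\mathcal I(\Delta),\qquad \mathbb EW^2\le(\kappa^2+4\kappa+2)\,\mathcal I(\Delta)\le7\kappa^2\mathcal I(\Delta),$$

where the second bound holds under both laws. By (S.5), $\mathcal I(\Delta)\le28\kappa^2\mathrm{KL}(P_\nu\|P_{\nu_0})$. If $n\,\mathrm{KL}(P_\nu\|P_{\nu_0})\le k$, then $\Sigma_{\nu_0}+\Delta/(6\kappa)$ is admissible in (3.7) with $\Sigma_0=\Sigma_{\nu_0}$. This proves $\rho\le6\kappa\rho^\circ$.

Conversely, $N(0,\Sigma/2)$ belongs to $\mathcal P_0$ for every $\Sigma\in\mathcal S$, since its fourth moment is at most $3/4$. For covariance matrices $V,V_0\succeq I$, the symmetrized divergence between $N(0,V)$ and $N(0,V_0)$ is

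$$\tfrac12\operatorname{tr}\{(V-V_0)V_0^{-1}(V-V_0)V^{-1}\}\le\tfrac12\|V-V_0\|_{\mathrm{HS}}^2 .$$

The bound extends to infinite dimensions by taking limits of projections. The data laws induced by $N(0,\Sigma/2)$ and $N(0,\Sigma_0/2)$ thus have divergence at most $\mathcal I(\Sigma-\Sigma_0)$. This gives $\rho\ge\rho^\circ/2$. Running the proof of Theorem 2 with these Gaussian laws gives the last assertion. ∎

### S4. Two Covering Lemmas

**Lemma 2.** *Let $k$ be a positive integer. If some orthogonal projection of $L$ contains a $k$-dimensional cube of side $b$, then $e_k(L)\gtrsim b\sqrt k$. If it contains a $k$-dimensional ball of radius $r$, then $e_k(L)\gtrsim r$.*

*Proof.* A ball of radius $u$ in $\mathbb R^k$ has volume at most $(u\sqrt{2\pi e/k})^k$. Comparing volumes gives the first claim. A ball of radius $r$ contains a cube of side $2r/\sqrt k$. ∎

The next lemma is a covering counterpart of the logarithm-free rate of Chang and Hu [2026].

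**Lemma 3.** *Let $B_1,B_2$ be operators between Hilbert spaces whose $j$th singular values are $O(j^{-s})$, where $s>0$. Let $\mathcal N$ be the set of operators $B_1\Delta B_2^*$, where $\Delta$ has trace norm at most one. For every $k\ge1$, the set $\mathcal N$ can be covered by $e^k$ Hilbert–Schmidt balls of radius $O(k^{-s})$.*

*Proof.* Rescale so that the singular values are at most $j^{-s}$, and group the left singular vectors into dyadic blocks. Block $(a,b)$ of an element of $\mathcal N$ is a $2^a\times2^b$ matrix with trace norm at most $2^{-s(a+b)}$. By symmetry it suffices to treat $a\le b$.

Consider such a matrix with trace norm at most one, and let $0<\eta<1$. Keeping its largest $r=\min(2^a,\lceil4\eta^{-2}\rceil)$ singular values causes an error of at most $\eta/2$. The truncated matrix is $UV^\top$, where $U$ and $V$ have $r$ columns and Frobenius norm at most one. Cover both factors to accuracy $\eta/4$. This gives an $\eta$-cover whose log-cardinality is at most

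$$2^{b+1}r\log(12/\eta)\lesssim2^{a+b-\vartheta a}\eta^{-3\vartheta},\qquad \vartheta=1/(6s+6).$$

For $\eta\ge1$, the zero matrix alone suffices.

Choose $0<\lambda<\min(1/6,s)$ with $\lambda/(s-\lambda)\le\vartheta/4$. Given an integer $\ell\ge0$, put $u=\ell-a-b$, and cover block $(a,b)$ with relative accuracy $\eta=2^{-su-\lambda(a+|u|)}$. The absolute error in that block is $2^{-s\ell-\lambda(a+|u|)}$, so the total error is $O(2^{-s\ell})$.

For $u\ge0$, the log-cardinality of the block cover is $O(2^{\ell-u/2-\vartheta a/2})$. For $u<0$, it is zero unless $|u|<\vartheta a/4$, and in that case it is $O(2^{\ell-\vartheta a/4})$. The sum over all blocks is $O(2^\ell)$. Taking $2^\ell$ to be a small multiple of $k$ proves the lemma for large $k$. For bounded $k$, one ball suffices. ∎

Below, $B_1=B_2$ is the embedding of $\mathcal H$ in $L_2$ unless stated otherwise. Thus $s=\alpha$ on the interval and $s=\alpha/3$ on the ball. The condition $n\ge2J+2$ excludes only boundedly many $n$ in each application, and the upper bounds are trivial for those $n$.

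We also use a standard fact about bumps. If $f$ is a linear combination of disjointly supported copies of a smooth bump, rescaled to width of order $1/D$, then $\|f\|_{\mathcal H}\lesssim D^\alpha\|f\|_2$. This is immediate for integer $\alpha$ and follows by interpolation otherwise. The letter $c$ denotes small positive constants.

### S5. Proof of Theorem 4

We write the responses on the scale of (1.1).

*Upper bound from the grid.* Let $\Pi$ be local polynomial interpolation of degree $\lceil\alpha\rceil-1$ from the grid, with $\Pi=0$ if $m<\lceil\alpha\rceil$. Then $\|f-\Pi f\|_2\lesssim(1+m)^{-\alpha}\|f\|_{\mathcal H}$. The squared $L_2$ norm of an interpolant is at most a constant times the mean square of the interpolated values. The interpolant $\tilde X$ of the noisy grid values therefore satisfies $\mathbb E[\tilde X\mid X]=\Pi X$ and $\mathbb E\|\tilde X\|_2^4\lesssim1$.

Average $\tilde X_i\otimes\tilde X_i$ over the subjects and subtract the known noise covariance. This estimates $C_\Pi=\mathbb E[\Pi X\otimes\Pi X]$ with error $O(n^{-1/2})$. Hence $R_n\lesssim n^{-1/2}+(1+m)^{-\alpha}$.

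*Upper bound for $q\ge2$.* Discard the grid. We may assume $q\le n$, because $n$ visits already give $(nq)^{-\alpha/(2\alpha+1)}\le n^{-1/2}$. For $w\in L_2([0,1]^2)$, let

$$W=\frac1{\lfloor q/2\rfloor}\sum_{l\le q/2}Y_{2l-1}Y_{2l}\,w(T_{2l-1},T_{2l}).$$

Given $X$, this statistic has mean $\langle w,X\otimes X\rangle$ and variance $O\{(1+\|X\|_{\mathcal H}^4)\|w\|_2^2/q\}$. By (S.5), every $\Delta\in L_k(\nu_0)-z(\nu_0)$ satisfies

$$\langle w,\Delta\rangle\lesssim\sqrt{k/n}\,\Big\{q^{-1/2}\|w\|_2+\sup_{v\in\mathcal N}\langle w,v\rangle\Big\}\qquad\text{for all }w.$$

The right side is the support function of the sum of a ball and a multiple of $\mathcal N$. By separation, $\Delta$ lies within $O(\sqrt{k/(nq)})$ of a constant multiple of $\sqrt{k/n}\,\mathcal N$. Also $\Delta\in2\mathcal N$. Lemma 3 now gives

$$\rho(k)\lesssim\min\big\{\sqrt{k/(nq)},\,k^{-\alpha}\big\}+n^{-1/2}k^{1/2-\alpha}.$$

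Both terms give geometric sums in (3.6). Hence $R_n\lesssim(nq)^{-\alpha/(2\alpha+1)}+n^{-1/2}$.

*Upper bound for $q=1$.* Take the target $z=\mathbb E[X\otimes\Pi X]$. Let $(T_1,Y_1)$ be the unscheduled visit, and put $W=Y_1\int w(T_1,t)\tilde X(t)\,dt$. Then $\mathbb EW=\langle w,z\rangle$ and $\mathbb EW^2\lesssim\|w\|_2^2$.

The operator $\Pi$ has rank at most $m$ and lies within $O((1+m)^{-\alpha})$ of the embedding. Its singular values are therefore $O(j^{-\alpha})$, uniformly in $m$. By (S.5) and Lemma 3 with $B_2=\Pi$, the profile of $z$ is $O(\min\{\sqrt{k/n},k^{-\alpha}\})$. Theorem 1 shows that $z$ can be estimated at rate $n^{-\alpha/(2\alpha+1)}$. Finally,

$$C=z+z^\top-C_\Pi+\mathbb E[(X-\Pi X)\otimes(X-\Pi X)],$$

and the last term has norm $O((1+m)^{-2\alpha})$. This is the blending identity of Gordon [1971]. Taking the best applicable bound gives the upper half of (4.8).

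*Lower bounds.* Each construction below is combined with Lemma 2 and Theorem 2. Fix $g$ supported in $[0,1/2]$ with $\|g\|_{\mathcal H}=1$.

For the first term, take $X=Zg$ with $Z\sim N(0,v)$ and $1/4\le v\le1/4+cn^{-1/2}$. By data processing, these covariances lie in a single set $L_1(\nu_0)$. They form a segment of length of order $n^{-1/2}$.

For the second term, let $D=\lceil1+m+(nq)^{1/(2\alpha+1)}\rceil$. Place $D$ disjoint bumps of width $1/(6D)$ in $[1/2,1]$, avoiding the grid. For $f$ in their span with $\|f\|_2\le cD^{-\alpha}$, let $X=Z(g+f)/2$, where $Z$ is a fair sign. Revealing $Z$ shows that the divergence from the case $f=0$ is $O(q\|f\|_2^2)$, which is at most $D/n$ for small $c$. On $[0,1/2]\times[1/2,1]$ the covariance equals $g\otimes f/4$. Hence $\rho(D)\gtrsim D^{-\alpha}$.

For the third term, take disjoint bumps $f_1,f_2$ that vanish on the grid, have unit norm in $\mathcal H$ and have $L_2$ norm of order $(1+m)^{-\alpha}$. Let $X=(Z_1f_1+Z_2f_2)/2$, where $Z_1,Z_2$ are fair signs with correlation $\omega\in[-1,1]$. If $q\le1$, no subject is measured on both supports, so the data law does not depend on $\omega$. Hence $\rho(1)\gtrsim(1+m)^{-2\alpha}$. ∎

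### S6. Proof of Theorem 5

*Upper bound.* Let $\Delta=\Sigma-\Sigma_0$ be as in (3.7). Then

$$\iint\Delta(s,t)^2|s-t|^\gamma\,ds\,dt\lesssim k/n .$$

Divide $[0,1]$ into $D\ge12$ equal cells $I_1,\dots,I_D$. Call the square $I_a\times I_b$ *near* if $|a-b|\le1$, and *far* otherwise. The integral of $\Delta^2$ over the far squares is $O(kD^\gamma/n)$.

For a near square, choose the sign so that the cells $I_{a\pm3}$ and $I_{a\pm6}$ both exist. Let $Ef$ be the least squares polynomial of degree $\lceil\alpha\rceil-1$ fitted to $f$ on $I_{a\pm3}$ and evaluated on $I_a$. Define $E'f$ in the same way, fitting on $I_{a\pm6}$ and evaluating on $I_b$. Both maps are bounded between the respective $L_2$ spaces, uniformly in $D$. On $I_a\times I_b$,

$$\Delta=(E\otimes1+1\otimes E'-E\otimes E')\Delta+\{(1-E)\otimes(1-E')\}\Delta. \tag{S.6}$$

The first term uses only values of $\Delta$ on far squares, and each far square is used boundedly often. Its squared norm, summed over the near squares, is $O(kD^\gamma/n)$.

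Now rescale each cell to $[0,1]$, isometrically in $L_2$. The maps $1-E$ and $1-E'$ annihilate polynomials of degree $\lceil\alpha\rceil-1$. By the Bramble–Hilbert lemma, the rescaled functions $(1-E)f$ and $(1-E')f$ have $\mathcal H$ norm $O(D^{-\alpha}|f|_{ab})$. Here $|f|_{ab}$ is the Sobolev seminorm of order $\alpha$ on the smallest interval containing the four cells involved. These intervals have bounded overlap, so $\sum|f|_{ab}^2\lesssim\|f\|_{\mathcal H}^2$.

Apply this to each term in the spectral decomposition of $\Delta$, which has trace norm at most two. Index the near squares by $l$; there are at most $3D$ of them. Up to a constant factor, the last terms in (S.6) take the form

$$D^{-2\alpha}(\lambda_lv_l)_l,\qquad v_l\in\mathcal N,\quad\lambda_l\ge0,\quad\sum_l\lambda_l\le1 .$$

We cover the set of vectors $(\lambda_lv_l)_l$ in two ways, using Lemma 3 and $2\alpha>1$.

(i) Fix an integer $h\ge1$. Replace the blocks with $\lambda_l<1/h$ by zero, at a squared error of at most $1/h$. For the other blocks put $n_l=\lceil h\lambda_l\rceil$, so that $\sum n_l\le2h$. There are at most $(3D+1)^{2h}$ such allocations. Cover $(n_l/h)\mathcal N$ by $e^{n_l}$ balls. The squared error is of order at most $\sum(n_l/h)^2n_l^{-2\alpha}\le2/h$, and the log-cardinality is $O(h\log D)$.

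(ii) Fix $x\ge1$, and put $n_l=\lfloor D\lambda_l\rfloor+1$, so that $\sum n_l\le4D$. There are at most $2^{4D}$ such allocations. Cover $(n_l/D)\mathcal N$ by $e^{xn_l}$ balls. The squared error is $O(x^{-2\alpha}/D)$, and the log-cardinality is $O(xD)$.

Use (ii) when $k$ exceeds a large multiple of $D$, a single ball when $k\lesssim\log D$, and (i) otherwise. This gives

$$\rho^\circ(k)\lesssim\Big(\frac{kD^\gamma}{n}\Big)^{1/2}+D^{-2\alpha}\Big(\frac{\log D}{k}\Big)^{1/2}\min\Big\{1,\Big(\frac Dk\Big)^{\alpha-1/2}\Big\}.$$

Let $k_1=n^{1/(4\alpha+2+\gamma)}$ and $k_2=n^{1/(2\alpha+1)}$. Choose

$$D\asymp(n/k^2)^{1/(4\alpha+\gamma)}\ \text{ for }k\le k_1,\qquad D\asymp(n/k^{2\alpha+1})^{1/(2\alpha+1+\gamma)}\ \text{ for }k_1\le k\le k_2 .$$

For $k\ge k_2$, use $\rho^\circ(k)\lesssim k^{-\alpha}$ from Lemma 3. Apart from a factor $\sqrt{\log n}$, the resulting bound is a power function of $k$ on each of the three ranges. Its maximum is therefore attained at $k_2$, $k_1$ or $1$, and the values there have the three exponents in (4.9). Thus $\sup_k\rho^\circ(k)\lesssim n^{-\beta}\sqrt{\log n}$. Theorems 1 and 3 give the upper bound.

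*Lower bound.* The pooled visit density is bounded. The second construction in S5, with $D\asymp k_2$, therefore gives the first exponent.

For the other two, put in each cell $I_l$ two disjoint bumps $\phi_l,\phi'_l$ with unit $L_2$ norm and $\mathcal H$ norm $O(D^\alpha)$. For $|\omega|\le1$, the kernel

$$G_l(\omega)=\phi_l\otimes\phi_l+\phi'_l\otimes\phi'_l+\omega(\phi_l\otimes\phi'_l+\phi'_l\otimes\phi_l)$$

is positive semidefinite. The part that depends on $\omega$ vanishes on the diagonal and is supported where $|s-t|\le1/D$.

The operators $cD^{-2\alpha-1}\sum_lG_l(\omega_l)$ belong to $\mathcal S$. They form a $D$-dimensional cube whose points have pair information $O(c^2D^{-4\alpha-1-\gamma})$ relative to its center. With $D=\lceil k_1\rceil$ this is at most $D/n$, and Lemma 2 gives $\rho^\circ(D)\gtrsim D^{-2\alpha-1/2}$.

Similarly, the segment $cD^{-2\alpha}G_1(\omega)$ lies in $\mathcal S$ and has pair information $O(c^2D^{-4\alpha-\gamma})$. With $D=\lceil n^{1/(4\alpha+\gamma)}\rceil$ it gives $\rho^\circ(1)\gtrsim D^{-2\alpha}$. Theorem 3 completes the proof. ∎

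### S7. Proof of Theorem 6

Chords of the unit ball have length at most two, so $\|\mathcal R_\theta f\|_2^2\le2\|f\|_2^2$ and we can take $\kappa=2$. The Fourier slice theorem gives $\|\mathcal R_\theta f\|_2^2=2\pi\int_{\theta^\perp}|\hat f|^2$, and the same identity applies in each argument of a kernel. Averaging over $\theta$ with the coarea formula yields

$$\sigma^2\,\mathbb E\|A_\theta f\|^2=2\pi\int\frac{|\hat f(\xi)|^2}{|\xi|}\Big(\int_{S^2\cap\xi^\perp}p\Big)d\xi, \tag{S.7}$$

$$\sigma^4\,\mathcal I(\Delta)=8\pi^2\iint\frac{|\hat\Delta(\xi,\zeta)|^2}{|\xi\times\zeta|}\;p\Big(\frac{\xi\times\zeta}{|\xi\times\zeta|}\Big)\,d\xi\,d\zeta. \tag{S.8}$$

The factor $1/|\xi\times\zeta|$ was identified by Katsevich et al. [2015]. Every great circle has at least a fraction $1-2a/\pi$ of its length in $\Omega_a$, so the inner integral in (S.7) is bounded above and away from zero.

The trace norm dominates the Hilbert–Schmidt norm. Every $\Delta\in\mathcal S-\mathcal S$ therefore satisfies

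$$\iint\langle\xi\rangle^{2\alpha}\langle\zeta\rangle^{2\alpha}|\hat\Delta(\xi,\zeta)|^2\,d\xi\,d\zeta\le4. \tag{S.9}$$

*Upper bound in (b).* Split the frequencies at $\langle\xi\rangle\langle\zeta\rangle=D$. Since $|\xi\times\zeta|\le\langle\xi\rangle\langle\zeta\rangle$, relations (S.8) and (S.9) give

$$\|\Delta\|_2^2\lesssim D\sigma^4\mathcal I(\Delta)+D^{-2\alpha}.$$

Optimizing over $D$ and applying Lemma 3, we obtain

$$\rho^\circ(k)\lesssim\min\{(k/N)^{\alpha/(2\alpha+1)},\ k^{-\alpha/3}\}. \tag{S.10}$$

The two terms meet at $k=N^{3/(2\alpha+4)}$, and the sum in (3.6) is geometric on both sides of this value. Theorems 1 and 3 give the rate $N^{-\alpha/(2\alpha+4)}$.

*Upper bound in (a).* Let $f$ be the difference of the means under $\nu$ and $\nu_0$. Applying (S.5) to $W=\langle Y,A_\theta f\rangle$ gives $\mathbb E\|A_\theta f\|^2\lesssim\mathrm{KL}(P_\nu\|P_{\nu_0})$. Split the frequencies at $\langle\xi\rangle=D$ and use (S.7). Lemma 3, with $B_2$ of rank one, covers the unit ball of $\mathcal H$. The profile of the mean therefore satisfies (S.10) with $n/\sigma^2$ in place of $N$, and Theorem 1 applies.

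*Lower bounds in (a) and (b).* Fix $g$ with $\|g\|_{\mathcal H}=1$, supported in one half of the ball. In the other half place $k\asymp D^3$ disjoint bumps of width $c/D$. Take each to be a rescaled copy of $\partial_1\psi$, for a fixed smooth bump $\psi$. Every $f$ in their span equals $\partial_1F$ with $\|F\|_2\lesssim\|f\|_2/D$. By the Cauchy–Schwarz inequality,

$$\int|\hat f(\xi)|^2/|\xi|\,d\xi\lesssim\|f\|_2^2/D .$$

Let $f$ range over the ball $\|f\|_2\le cD^{-\alpha}$ in this span.

The data law under $\delta_f$ has divergence $O(c^2\sigma^{-2}D^{-2\alpha-1})$ from that under $\delta_0$. This is at most $k/n$ when $D\asymp(n/\sigma^2)^{1/(2\alpha+4)}$. Lemma 2 and Theorem 2 give (a).

For (b), put $\Sigma_f=(g+f)\otimes(g+f)/4\in\mathcal S$. Then

$$\mathcal I(\Sigma_f-\Sigma_0)\lesssim\sigma^{-2}\,\mathbb E\|A_\theta f\|^2\lesssim c^2\sigma^{-4}D^{-2\alpha-1},$$

which is at most $k/n$ when $D\asymp N^{1/(2\alpha+4)}$. On the product of the two halves of the ball, the kernel equals $g\otimes f/4$. Lemma 2 and Theorem 3 give (b).

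*Upper bound in (c).* We use propagation of smallness for analytic functions [Apraiz et al., 2014, Theorem 4], in the following form. Suppose that $G$ is entire on $\mathbb C^3$ and $|G|\le M$ on the complex ball of radius four. Let $E$ be a subset of the real unit ball with measure at least $v>0$. Then

$$\sup_{x\in\mathbb R^3,\,|x|\le1}|G(x)|\lesssim\|G\|_{L_2(E)}^{\tau}M^{1-\tau},$$

where $\tau\in(0,1)$ and the implied constant depend only on $v$.

Fix $\zeta\ne0$. Let $F_\zeta=\hat\Delta(\cdot,\zeta)$, and let $E_\zeta$ be the cone of those $\xi$ for which $\xi\times\zeta$ points into $\Omega_a$. By rotational symmetry about $\zeta$, this cone occupies at least a fraction $1-2a/\pi$ of the unit ball. The function $F_\zeta$ is the Fourier transform of a function supported in the unit ball. Hence $|F_\zeta(rw)|\lesssim e^{4r}\|F_\zeta\|_2$ for complex $|w|\le4$. For $r\ge1$ it follows that

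$$\int_{|\xi|\le r}|F_\zeta|^2\lesssim e^{9r}\Big(\int_{E_\zeta\cap\{|\xi|\le r\}}|F_\zeta|^2\Big)^{\tau}\|F_\zeta\|_2^{2-2\tau}.$$

Let $\Lambda$ be the orthogonal projection in $L_2(\mathbb R^6)$ onto the frequencies in

$$\{|\xi|\le r,\ |\zeta|\le r^2\}\cup\{|\zeta|\le r,\ |\xi|\le r^2\}.$$

Integrate the last inequality over $|\zeta|\le r^2$. Hölder's inequality, (S.8), (S.9) and the symmetry of $\Delta$ give

$$\|\Lambda\Delta\|_2^2\lesssim e^{10r}\{\sigma^4\mathcal I(\Delta)\}^\tau .$$

Take $r=\max\{1,(\tau/20)\log N\}$. For the target $\Lambda C$ we then have

$$\rho^\circ(k)\lesssim\min\{(k/\sqrt N)^{\tau/2},\ k^{-\alpha/3}\}.$$

By Theorems 1 and 3, this target can be estimated with error $O(N^{-c})$. At the remaining frequencies $\langle\xi\rangle\langle\zeta\rangle\ge r^2$, so (S.9) gives $\|C-\Lambda C\|_2\le2r^{-2\alpha}$. The total error is $O((\log N)^{-2\alpha})$.

*Lower bound in (c).* We use a classical cutoff built by repeated convolution. Let $g_0$ be a smooth probability density supported in the ball of radius $1/2$. For an integer $M$, let $g$ be the convolution of $g_0$ with $M$ copies of the uniform density on $[-1/(4M),1/(4M)]^3$. Then $g$ is a probability density supported in the unit ball, and each of its derivatives is bounded uniformly in $M$. Moreover $|\hat g|\le|\hat g_0|$ everywhere, and

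$$|\hat g(\xi)|\le(4\sqrt3M/|\xi|)^M|\hat g_0(\xi)|\le e^{-M}|\hat g_0(\xi)|\qquad\text{for }|\xi|\ge20M.$$

Put $D=20\sqrt2M/\sin a$ and $f_l(x)=cD^{-\alpha}g(x)\cos(Dx_l)$ for $l=1,2$. For large $M$ we have $\|f_l\|_{\mathcal H}\le1$ and $\|f_l\|_2\asymp D^{-\alpha}$.

If $\theta\in\Omega_a$, then $|\theta_l|\ge\sin a/\sqrt2$ for $l=1$ or $l=2$. For that $l$, the transform $\hat f_l$ is a combination of two translates of $\hat g$, and both centers lie at distance at least $20M$ from the plane $\theta^\perp$. Since $\hat g_0$ has uniformly bounded $L_2$ norm on affine planes, $\|\mathcal R_\theta f_l\|_2\lesssim e^{-M}$. The operators

$$\Sigma_\omega=\tfrac14\{f_1\otimes f_1+f_2\otimes f_2+\omega(f_1\otimes f_2+f_2\otimes f_1)\},\qquad|\omega|\le1,$$

belong to $\mathcal S$ and satisfy $n\,\mathcal I(\Sigma_\omega-\Sigma_0)\lesssim Ne^{-2M}$. This is at most one for a suitable $M\asymp\log N$. The kernels form a segment of length of order $D^{-2\alpha}$, so $\rho^\circ(1)\gtrsim(\log N)^{-2\alpha}$. Theorem 3 gives the lower bound.

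*Unknown mean.* Theorem 3 allows $\Theta=\mathcal P$, so the upper bounds above hold over $\mathcal P$ for the target $\mathbb E[X\otimes X]$. Subtract $\hat\mu\otimes\hat\mu$, where $\hat\mu$ is the estimator from (a), which can be taken to be bounded. Since $\sigma\ge1$, the additional error is of no larger order. The lower bounds persist because $\mathcal P_0\subset\mathcal P$. ∎
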